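\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{open}[thm]{Open Problem}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\any}{{*}}
\DeclareMathOperator{\ins}{ins}
\DeclareMathOperator{\MSM}{MSM}
\DeclareMathOperator{\MSS}{MSS}

\title{Half as Hard Being Three: A Short Hardness Proof and a Correction for Three-Dimensional Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2014, Ostrovsky and Rosenbaum introduced two optimization versions of three gender stable marriage: \emph{maximum stable submarriage} (MSS) and \emph{maximally stable marriage} (MSM). Their main theorem asserts, for both, that it is NP-hard to distinguish instances with a stable marriage from instances whose optimum is smaller by a constant factor.

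We give a short proof of the assertion for MSS, with any factor $c\in(143/144,1)$, by one direct reduction from gap 3SAT. The assertion for MSM is false unless $\mathrm{P}=\mathrm{NP}$: we show that every instance with $n$ players of each gender has a marriage with $o(n^3)$ unstable triples. In its place, our reduction shows that it is NP-hard to distinguish instances with a stable marriage from those in which every marriage has $\Omega(n^2)$ unstable triples. The same proofs give these results for three person stable assignment.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}

Gale and Shapley \cite{GS62} proved that stable marriages always exist for two genders, and Knuth \cite{Knuth97} asked what happens for three. In three gender stable marriage (3GSM), women, men and dogs are to be grouped into families so that no woman, man and dog would all rather be with each other. Alkan \cite{Alkan88} found preferences for which this is impossible. Ng and Hirschberg \cite{NH91} showed that the existence question is NP-complete, both for 3GSM and for its genderless version, three person stable assignment (3PSA). NP-completeness is also known for restricted preferences \cite{Huang07,MM21}.

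Ostrovsky and Rosenbaum \cite{OR14} considered two ways of coming close to stability. One may marry as many players as possible with no unstable triple among them (MSS), or marry everyone and maximize the number of stable triples (MSM). They gave a greedy algorithm for MSM with asymptotic ratio $4/9$, which we do not revisit. Their main theorem \cite[Theorem 3.1]{OR14} states that both problems have an NP-hard constant gap, and their Theorem 3.2, whose proof is sketched, states the same for 3PSA.

Their argument starts from the PCP theorem for bounded occurrence 3SAT and has four stages. It modifies Kann's reduction \cite{Kann91} to obtain a gap for perfect three dimensional matching (see also Petrank \cite{Petrank94}). It constructs preferences meant to force $\Omega(n^3)$ unstable triples. It combines these with two copies of the Ng--Hirschberg embedding to treat MSM. Finally, it deduces the MSS statement from the MSM statement. We know of no other proof of either statement, and of no earlier correction.

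\subsection{Overview of our results}

\subsubsection{Three gender stable marriage (3GSM)}

We prove the MSS half of the main theorem of \cite{OR14} at full strength, with an explicit constant. We do \emph{not} prove the MSM half as stated. We prove a version with $n^2$ in place of $n^3$, and show that the stated version would imply $\mathrm{P}=\mathrm{NP}$. Throughout, there are $3n$ players.

\begin{thm}\label{thm:hard}
Fix $0<\gamma<1/8$. It is NP-hard to distinguish instances of 3GSM that have a stable marriage from instances in which both of the following hold:
\begin{enumerate}
\item every stable submarriage has at most $(1-\gamma/18)n$ families;
\item every marriage has at least $\gamma n^2/36$ unstable triples.
\end{enumerate}
\end{thm}

The proof is a single reduction from gap 3SAT, given by a table with five rows. It needs no bound on the occurrences of variables and no intermediate matching problem. Its only outside ingredient is the hardness of gap 3SAT.

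\begin{thm}\label{thm:few}
For every $\e>0$ there is an $n_0$ such that every instance of 3GSM with $n\ge n_0$ has a marriage with at most $\e n^3$ unstable triples.
\end{thm}

\begin{cor}\label{cor:easy}
For every fixed $c<1$, instances of 3GSM that have a stable marriage can be distinguished in polynomial time from instances in which no marriage makes more than a fraction $c$ of the triples stable. Hence the MSM half of \cite[Theorem 3.1]{OR14} is false unless $\mathrm{P}=\mathrm{NP}$.
\end{cor}

Theorem~\ref{thm:few} follows from Scarf's lemma and a rounding theorem of Kahn. It plays no part in the proof of Theorem~\ref{thm:hard}. The error in \cite{OR14} lies in the second of the four stages, so it affects the argument given there for MSS as well. We locate it in Appendix~\ref{sec:error}.

\subsubsection{Three person stable assignment (3PSA)}

\begin{thm}\label{thm:psa}
Theorems~\ref{thm:hard} and~\ref{thm:few} and Corollary~\ref{cor:easy} hold with 3PSA in place of 3GSM.
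\end{thm}

Thus the MSS half of \cite[Theorem 3.2]{OR14} is true, and its MSM half is false unless $\mathrm{P}=\mathrm{NP}$. No separate proof is needed, because Sections~\ref{sec:hardness} and~\ref{sec:few} treat both models at once.

\section{Background and Definitions}

\subsection{Three gender stable marriage (3GSM)}

The \dft{players} are $n$ women, $n$ men and $n$ dogs. A \dft{triple} consists of one player of each gender, and $\T$ is the set of triples. An instance $P$ gives each player a strict ranking of the triples containing that player, or equivalently, of the possible pairs of partners.

A \dft{submarriage} $S$ is a set of disjoint triples, called \dft{families}, whose members are \dft{married}. It is a \dft{marriage} if $\abs{S}=n$. A triple is \dft{unstable} for $S$ if its three members are married and each strictly prefers it to their own family. We write $\ins(S)$ for the number of unstable triples and call $S$ \dft{stable} if $\ins(S)=0$. Following \cite{OR14}, put
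\[
\MSS(P)=\max_{S\text{ stable}}\abs{S},
\qquad
\MSM(P)=\max_{M\text{ a marriage}}\bigl(\abs{\T}-\ins(M)\bigr).
\]
The problem \dft{Gap$_c$-MSS} is to distinguish $\MSS(P)=n$ from $\MSS(P)\le cn$. The problem \dft{Gap$_c$-MSM} is to distinguish $\MSM(P)=\abs{\T}$ from $\MSM(P)\le c\abs{\T}$. The main theorem of \cite{OR14} says that both are NP-hard for some constant $c<1$.

\subsection{Three person stable assignment (3PSA)}

In 3PSA the $3n$ players have no genders, and $\T$ consists of all sets of three players. All other definitions are unchanged. We keep the words marriage and submarriage for what \cite{OR14} calls a matching and a submatching.

\subsection{Hardness of gap 3SAT}

Let $\varphi$ be a CNF formula with $m$ clauses of three literals each. Let $u(\varphi)$ be the least number of clauses left unsatisfied by a truth assignment.

\begin{thm}[H\aa stad \cite{Hastad01}]\label{thm:pcp}
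For every fixed $0<\gamma<1/8$, it is NP-hard to distinguish $u(\varphi)=0$ from $u(\varphi)\ge\gamma m$.
\end{thm}

The PCP theorem \cite{ALMSS98,AS98} is this statement for some $\gamma>0$. It suffices if explicit constants are not wanted.

\subsection{Fractional matchings}

This subsection is not needed for the hardness proof. A \dft{fractional matching} gives each triple $T$ a weight $x_T\ge0$ so that every player $v$ has \dft{load} $\sum_{T\ni v}x_T\le1$. A player of load $1$ is \dft{saturated}. The \dft{support} of $x$ is the set of triples of positive weight. We write $\abs{x}=\sum_Tx_T$, so $\abs{x}\le n$.

Scarf's lemma \cite{Scarf67}, in the form used in \cite{NV18}, reads as follows. Let $Q$ be a nonnegative matrix with no zero row or column, let $b$ be a positive vector, and let each row strictly rank the columns in which it is positive. Then some $x\ge0$ with $Qx\le b$ has the following property. For each column $j$ there is a row $i$, with $Q_{ij}>0$ and $(Qx)_i=b_i$, that ranks every column $k$ with $Q_{ik}x_k>0$ at least as high as $j$.

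Take one column for each triple, one row for each player's load constraint, ranked by that player's preferences, and one row for each constraint $x_T\le\eta$. This gives the next statement. The application to hypergraphs is due to Aharoni and Fleiner \cite{AF03}, and capacities were treated by Bir\'o and Fleiner \cite{BF16}.

\begin{lem}[Scarf]\label{lem:scarf}
For every instance and every $\eta>0$, there is a fractional matching $x$ with all weights at most $\eta$ such that each triple $T$ satisfies at least one of the following:
\begin{enumerate}
\item $T$ is \dft{full}, meaning that $x_T=\eta$;
\item $T$ has a \dft{guard}: a saturated member $v$ who ranks every support triple containing $v$ at least as high as $T$.
\end{enumerate}
\end{lem}

We also use the fractional form of the Frankl--R\"odl--Pippenger theorem.

\begin{thm}[{Kahn \cite[Theorem 1.2]{Kahn96}}]\label{thm:kahn}
For every $\e>0$ there is a $\delta>0$ with the following property. Let $x$ be a fractional matching of a $3$-uniform hypergraph such that $\sum_{T\ni v,w}x_T\le\delta$ for all distinct vertices $v,w$. Then the support of $x$ contains at least $(1-\e)\abs{x}$ disjoint triples.
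\end{thm}

\section{Hardness of Approximation}\label{sec:hardness}

In this section we prove Theorem~\ref{thm:hard} for both models. As in Karp's reduction from satisfiability to clique \cite{Karp72}, each clause must choose one of its literals, and no two choices may contradict each other. A clause that does not choose is caught in the three-cycle of Gale and Shapley's unsolvable roommates instance \cite{GS62}. Forcing a choice with an unsolvable gadget is a standard device (see \cite{NH91,Ronn90}). From the embeddings of \cite{NH91,OR14} we also borrow the trick of letting two players rank their possible third partners in opposite orders.

\subsection{The Embedding}

Let $\varphi$ have $m$ clauses, and put $n=6m$. The \dft{core} players are as follows.
\begin{itemize}
\item Each clause $C$ has a woman $a_C$, a man $b_C$ and a dog $d_C$.
\item Each occurrence $o$ of a literal has two players $s_o$ and $t_o$. If the literal is positive, $s_o$ is a woman and $t_o$ is a man. If it is negative, $s_o$ is a man and $t_o$ is a woman.
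\end{itemize}
A clause \dft{owns} its three players and the six players of its occurrences. The core has $4m$ women, $4m$ men and $m$ dogs. We add $2m$ women, $2m$ men and $5m$ dogs, called \dft{spares}. Among the spares we fix $2m$ disjoint \dft{reserve} triples, each with one player of each gender. These cover all spares except $3m$ dogs.

For core players $v,w$ of different genders, let $vw\any=wv\any$ be the set of triples formed by $v$, $w$ and a spare of the third gender. The rankings of the core players begin as follows, best first. Here $o$ is an occurrence in $C$, and $o'$ ranges over the occurrences of the opposite literal, so $s_o$ and $s_{o'}$ have different genders.
\[
\begin{array}{c|lll}
\text{player}&\multicolumn{3}{c}{\text{preferences}}\\ \hline
a_C & a_Cb_C\any & d_Ca_C\any & \\[3pt]
b_C & b_Cd_C\any & a_Cb_C\any & \\[3pt]
d_C & s_ot_od_C\ \ (\text{all }o\text{ in }C)\quad & d_Ca_C\any & b_Cd_C\any\\[3pt]
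s_o & s_ot_o\any & s_os_{o'}\any\ \ (\text{all }o')\quad & s_ot_od_C\\[3pt]
t_o & s_ot_od_C & s_ot_o\any &
\end{array}
\]
The sets $vw\any$ in the table are \dft{blocks}, and all triples in the table are \dft{listed}. We impose three rules, and otherwise complete the rankings arbitrarily.
\begin{enumerate}
\item[(R1)] The players $v$ and $w$ rank the triples of a block $vw\any$ in opposite orders.
\item[(R2)] Every player, core or spare, prefers listed triples to unlisted ones.
\item[(R3)] Each member of a reserve triple ranks it first among the unlisted triples.
\end{enumerate}
Call this instance $f(\varphi)$. For 3PSA the construction is the same, and the triples that do not have one player of each gender are simply unlisted. We say that a submarriage \dft{chooses} the occurrence $o$ in $C$ if it contains the family $s_ot_od_C$.

\begin{lem}\label{lem:embedding}
Let $u=u(\varphi)$.
\begin{enumerate}
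\item If $u=0$, then $f(\varphi)$ has a stable marriage.
\item If a submarriage $S$ of $f(\varphi)$ leaves $r<u$ players unmarried, then
\[
\ins(S)\ge(u-r)(m-r)>0.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For the first claim, fix a satisfying assignment and choose one true occurrence in each clause. Marry the reserve triples. Give the remaining $3m$ spare dogs to the $m$ couples $a_Cb_C$ and the $2m$ couples $s_ot_o$ with $o$ unchosen. This is a marriage.

By (R2) and (R3), nobody prefers an unlisted triple to their family. By (R1), a block that contains a family contains no unstable triple. This disposes of $a_Cb_C\any$, and of $s_ot_o\any$ for unchosen $o$. Every other listed triple is either a family or is refused by a member who prefers their own family:
\begin{itemize}
\item $d_C$ refuses $d_Ca_C\any$ and $b_Cd_C\any$;
\item if $o$ is chosen, $t_o$ refuses $s_ot_o\any$;
\item if $o$ is unchosen, $s_o$ refuses $s_ot_od_C$ and every $s_os_{o'}\any$.
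\end{itemize}
The last item covers all blocks $s_os_{o'}\any$, since opposite literals are never both chosen.

For the second claim, call a block $vw\any$ \dft{open} if $v$ and $w$ are married and both prefer every triple of the block to their families. Let $q$ be the number of open blocks. We show that $q\ge u-r$, and that each open block contains at least $m-r$ unstable triples. As the blocks are disjoint and $r<u\le m$, the claim follows.

\emph{There are many open blocks.} Discard each clause that owns an unmarried player. For each open block, also discard the owner of one of its two core players. At most $r+q$ clauses are discarded.

Every remaining clause $C$ has a chosen occurrence. Suppose it does not. Any two of the blocks $a_Cb_C\any$, $b_Cd_C\any$, $d_Ca_C\any$ have a core player in common, so together they contain at most one family. Hence some $v\in\{a_C,b_C,d_C\}$ has an unlisted family. Let $w$ be the other player among these three whose best block is $wv\any$. The family of $w$ is not in that block and is not of the form $s_ot_od_C$, so $w$ ranks it below the block. Thus $wv\any$ is open and $C$ was discarded, a contradiction.

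Moreover, the remaining clauses do not choose opposite occurrences $o$ and $o'$. Otherwise $s_os_{o'}\any$ would be open, and one of the two clauses would have been discarded. So a single assignment satisfies all remaining clauses, which gives $u\le r+q$.

\emph{Each open block has many unstable triples.} A listed family with a spare woman or a spare man uses one of the $m$ core dogs. A listed family with a spare dog uses one of the $4m$ core women. So in each gender at least $m$ spares are in no listed family, and at least $m-r$ of them are married. By (R2), each such spare of the third gender forms an unstable triple with the two core players of an open block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, for 3GSM and 3PSA]
The map $f$ is computable in polynomial time, and it sends satisfiable formulas to instances with a stable marriage. Suppose $u(\varphi)\ge\gamma m$. By Lemma~\ref{lem:embedding}, a stable submarriage leaves at least $\gamma m$ players unmarried, so it has at most $n-\gamma m/3=(1-\gamma/18)n$ families. The same lemma with $r=0$ shows that every marriage has at least $\gamma m^2=\gamma n^2/36$ unstable triples. Now apply Theorem~\ref{thm:pcp}.
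\end{proof}

In particular, Gap$_c$-MSS is NP-hard in both models for every fixed $c\in(143/144,1)$.

\section{Marriages with Few Unstable Triples}\label{sec:few}

We now show that the order $n^2$ in Theorem~\ref{thm:hard} cannot be raised to $n^3$. We round a fractional solution given by Scarf's lemma, as Nguyen and Vohra \cite{NV18} and Cs\'aji \cite{Csaji25} do. Those papers keep exact stability and alter the capacities. Here we give up stability on the few full triples, and in return the weights are small enough for Kahn's theorem.

\begin{proof}[Proof of Theorem~\ref{thm:few}, for 3GSM and 3PSA]
It suffices to prove the bound $28\e n^3$ for $0<\e<1$. Take $\delta$ from Theorem~\ref{thm:kahn}, and take $x$ from Lemma~\ref{lem:scarf} with $\eta=\delta/(3n)$. Since $\abs{x}\le n$, at most $n/\eta=3n^2/\delta$ triples are full.

We first check that $\abs{x}$ is close to $n$. Let $k=\lfloor n-\abs{x}\rfloor$. In 3GSM the loads in each gender sum to $\abs{x}$, so each gender has at least $k$ unsaturated players. In 3PSA the loads sum to $3\abs{x}$, so at least $3k$ players are unsaturated. In either case at least $k^3$ triples have no saturated member. These have no guard and must be full. Thus $k^3\le3n^2/\delta$, and $\abs{x}\ge(1-\e)n$ once $n$ is large in terms of $\e$.

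Any two players lie in fewer than $3n$ common triples, whose total weight is at most $3n\eta=\delta$. By Theorem~\ref{thm:kahn}, the support of $x$ contains a submarriage $S$ with at least $(1-\e)^2n\ge(1-2\e)n$ families. Extend $S$ arbitrarily to a marriage $M$.

A guard of $T$ who is married in $S$ has a family in the support, and so does not prefer $T$. Therefore every unstable triple of $M$ is full or contains one of the at most $6\e n$ players missed by $S$. Each player lies in at most $9n^2/2$ triples. For $n$ large in terms of $\e$, this gives
\[
\ins(M)\le\frac{3n^2}{\delta}+27\e n^3\le28\e n^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:easy}, for 3GSM and 3PSA]
Apply Theorem~\ref{thm:few} with $\e=(1-c)/2$. Since $\abs{\T}\ge n^3$, every instance with $n\ge n_0$ has $\MSM(P)>c\abs{\T}$. On these instances, Gap$_c$-MSM is solved by always answering that a stable marriage exists. Instances with $n<n_0$ are solved by exhaustive search.
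\end{proof}

This also completes the proof of Theorem~\ref{thm:psa}.

\begin{rem}
Fix a rational $0<c<1$. For large $n$, the number $c\abs{\T}$ approximates the value $\MSM(P)$ to within a factor $c$. Our proof does not give an efficient way to \emph{find} a marriage this good. However, one always exists and can be checked in polynomial time. A nondeterministic machine can therefore guess and verify valid answers to the queries of any reduction, as in \cite{MP91}. So finding a $c$-approximate marriage is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.
\end{rem}

\section{Concluding Remarks and Open Questions}

The two measures of near stability behave differently. In our hard instances a constant fraction of the players must be removed to destroy all unstable triples, although a marriage can make all but a vanishing fraction of the triples stable. Applied to formulas with $u(\varphi)=\Omega(m)$, Lemma~\ref{lem:embedding} shows that $\Omega(n^2)$ unstable triples can be unavoidable. Theorem~\ref{thm:few} gives the upper bound $o(n^3)$.

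\begin{open}
What is the order of growth of $\max_P\min_M\ins(M)$, over instances $P$ with $3n$ players and marriages $M$? Is it $n^2$?
\end{open}

Ostrovsky and Rosenbaum also asked whether every instance of 3GSM has a stable submarriage of linear size. Lemma~\ref{lem:scarf} with $\eta=2$ shows that it does. No triple is then full, so every triple has a guard, and every submarriage inside the support is stable. Also $\abs{x}=n$, since otherwise some triple would have three unsaturated members. If $S$ is a maximal submarriage inside the support, its $3\abs{S}$ players meet every support triple, so $n=\abs{x}\le3\abs{S}$. Thus $\MSS(P)\ge n/3$, and Gap$_c$-MSS for 3GSM is trivial when $c<1/3$.

\begin{open}
For which $c$ is Gap$_c$-MSS NP-hard?
\end{open}

\appendix

\section{The Preferences of Ostrovsky and Rosenbaum}\label{sec:error}

The reduction in \cite[Lemma 3.4]{OR14} relies on the claim, made in the proof of Theorem 3.3 there, that certain preferences force $n^3/128$ unstable triples in every marriage. Theorem~\ref{thm:few} rules this out for all preferences once $n$ is large. Here is a counterexample that can be checked by hand.

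The construction splits the genders into halves $A_1,A_2$, $B_1,B_2$ and $D_1,D_2$. Say that a triple in $A_i\times B_j\times D_k$ has \dft{type} $ijk$. The rankings begin with the following tiers.
\[
\begin{array}{l|cccccc}
\text{players}&A_1&A_2&B_1&B_2&D_1&D_2\\ \hline
\text{first}&111&221&111&122&221&122\\
\text{next}&122&&&221&111&
\end{array}
\]
All remaining triples form a last tier, and the order within each tier is arbitrary. (The second entry for $D_1$ is misprinted in Section 3.1 of \cite{OR14}. We follow the table in Appendix B there.)

Let $4$ divide $n$, and let $M$ have $n/4$ families of each of the types $111$, $122$, $221$ and $212$. Each half occurs in exactly two of these types, so such a marriage exists. Let every player rank their own family first within its tier. An unstable triple must then lie in a strictly better tier for each of its members, so its type is $111$, $122$ or $221$. But no dog in $D_1$ gains a tier from type $111$, no woman in $A_1$ gains a tier from type $122$, and no man in $B_2$ gains a tier from type $221$. Hence $M$ is stable.

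The argument breaks in Case 1 of \cite[Appendix B]{OR14}. It infers that a marriage with few unstable triples and at most $n/4$ families of type $111$ has at least $3n/8$ families of type $221$. The marriage $M$ meets both hypotheses and has only $n/4$ such families.

\end{document}
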